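\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\MWM}{\mathrm{MWM}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Online Basestation Allocation by Induction on the Heaviest Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online allocation of mobile users to $m\ge2$ time-sharing basestations is
considered, where the rates are arbitrary and a known number of users arrive
in uniformly random order. Thangaraj and Vaze showed that the expected
sum-rate of their HideAndSeek algorithm is at least a fraction
$\frac{m-1}{8m}$ of the offline optimum, by appealing to a theorem of Korula
and P\'al on online matching. A short, self-contained proof is given here for
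the same algorithm, with ties broken consistently. It conditions on whether
the user with the heaviest edge is sampled, and applies induction. The
fraction obtained is $\frac{m-1}{6m}$, which also follows from a longer
analysis by Kaplan, Naori and Raz. The same recurrence shows that the
competitive ratio is at most $8$ for every $m$.
\end{abstract}

\section{Introduction}
A cellular network has to choose a basestation for each mobile user before it
knows which users will follow. If a basestation divides its time equally
among its users, it delivers the average of their rates, so that admitting a
weak user can lower the sum-rate. This sets time-sharing apart from
waterfilling, where the utility is monotone and sub-modular and greedy
allocation is $2$-competitive \cite{TTV}.

Thangaraj and Vaze \cite{TV} studied the time-sharing problem with $n$ users,
$m$ basestations and no statistical model for the rates. Their main theorem
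is that a uniformly random arrival order suffices for a competitive ratio of
$8m/(m-1)$. Their algorithm, HideAndSeek, sets one random basestation aside,
matches users online to the others, and sends every unmatched user to the one
set aside. This reduction is easy. The difficulty lies in the guarantee for
the matching subroutine, SampleAndPrice, which \cite{TV} quotes from
\cite{KP}.

The closest earlier analyses of random-order matching are the following.
(a) Korula and P\'al \cite{KP}, building on Dimitrov and Plaxton \cite{DP},
prove that SampleAndPrice is $8$-competitive. They couple it with an offline
process that tosses coins while scanning the edges. They then compare, in
turn, the optimum, the optimum of the sample, the greedy matching of the
sample, the edges requested by later users, and the requests that survive
collisions.
(b) Kaplan, Naori and Raz \cite{KNR} improve the ratio to $6$ for sampling
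probability $1/2$, and to a tight $3+2\sqrt2$ for the best sampling
probability. They use a random coloring of a directed line graph to compare
the algorithm with the greedy matching of the sample, and a separate
weight-splitting argument to compare that matching with the optimum.
(c) Kesselheim, Radke, T\"onnis and V\"ocking \cite{KRTV} obtain the optimal
ratio $e$ with a different algorithm, which recomputes a maximum weight
matching at each arrival. Their proof estimates the optimum of each random
prefix, exposes the permutation backwards to bound the conditional
probability that a vertex is still free, and evaluates a harmonic sum. Using
their subroutine gives a better constant than the one below, but not a bound
for the algorithm of \cite{TV}.

This paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of \cite{TV}, for the same algorithm with
consistent tie-breaking and with $6$ in place of $8$, from a single
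recurrence (Theorem~\ref{thm:main}). Once we know whether the user with the
heaviest edge is sampled, the other users behave exactly as they would in a
smaller instance. Thus only one coin has to be examined. The proof needs no
auxiliary process, no estimate for a matching of a random subset of users,
and no tracking of basestations over time. The constant $6$ is due to
\cite{KNR}; what we contribute is the proof.
\item The introduction of \cite{TV} announces the ratio $8$, while the
theorem there gives $8m/(m-1)$. Under the same assumptions as above, the
recurrence gives the ratio $8$ for every $m$ (Proposition~\ref{prop:eight}).
\end{itemize}
The separate results of \cite{TV} on worst-case arrival orders, identical
basestations and reassignments are not treated here.

\section{Model and Preliminaries}
User $i\in\{1,\dots,n\}$ has a rate, or weight, $w_{ij}\ge0$ to basestation
$j\in\{1,\dots,m\}$. Let $G$ be the complete bipartite graph on users and
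basestations with these edge weights. For a weighted graph $H$, we write
$\MWM(H)$ for the maximum weight of a matching, and $H-v$ for $H$ with the
vertex $v$ deleted.

\subsection{Time-sharing utility}
An allocation $\M=(M_1,\dots,M_m)$ partitions the users among the
basestations. Its utility is
\[
TS(\M)=\sum_{j:\,M_j\ne\emptyset}\frac{1}{|M_j|}\sum_{i\in M_j}w_{ij},
\]
and $TS^*_\off$ denotes the largest utility of any allocation. Keeping only
the best user of each nonempty $M_j$ lowers no average and leaves a matching.
Hence, as noted in \cite{TV},
\begin{equation}\label{eq:off}
TS^*_\off\le\MWM(G).
\end{equation}

\subsection{Online allocation}
The weights are fixed in advance, and the users arrive in uniformly random
order. An online algorithm knows $n$ and $m$, learns the weights of a user
when it arrives, and must allocate it at once and irrevocably. It has
\emph{competitive ratio at most $c$} if $E[TS]\ge TS^*_\off/c$ for all
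weights, where the expectation is over the order and the algorithm's random
choices. This is the sense in which the main theorem of \cite{TV} is proved;
the constant is written there as the fraction $1/c$.

\subsection{Ties}
As in \cite{KNR}, all comparisons of edges use one strict total order that
agrees with the weights and does not depend on the arrival order. The words
\emph{heavier} and \emph{lighter} refer to this order. For example, one can
compare the triples $(w_{ij},i,j)$ lexicographically, using independent
random tags if the users have no identifiers. No rule for ties is specified
in \cite{TV}, but one is needed: with all weights equal, arbitrary
tie-breaking could make every user request the same basestation.

\section{Bounds on Competitive Ratio with Random Arrivals}

\subsection{Online matching}
The SampleAndPrice algorithm of \cite{KP}, with the sampling probability
$1/2$ used in \cite{TV}, runs as follows on a weighted complete bipartite
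graph $H$ with $n$ users.

\smallskip
\noindent{\bf SampleAndPrice Algorithm}
\begin{enumerate}
\item Draw $s$ from the Binomial$(n,1/2)$ distribution. The first $s$ users
form the \emph{sample} $S$ and are left unmatched.
\item Scan the edges of the sampled users from heaviest to lightest, keeping
each edge that is disjoint from those already kept. The edge kept at a
basestation, if any, is its \emph{price edge}.
\item An edge of a later user is \emph{eligible} if its basestation has no
price edge or has a lighter one. On arrival, the user \emph{requests} its
heaviest eligible edge, if any. The edge is added to the output matching if
it is the first request at that basestation.
\end{enumerate}

A given set $A$ of users is the sample with probability
$\binom{n}{|A|}2^{-n}\big/\binom{n}{|A|}=2^{-n}$. So the users belong to $S$
independently, each with probability $1/2$.

The requests depend only on the pair $(H,S)$. Call a basestation \emph{idle}
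if it receives no request. Every other basestation is matched by an edge at
least as heavy as its lightest request. Following \cite{KNR}, we count only
this much: let $V(H,S)$ be the sum, over the basestations that are not idle,
of the weight of the lightest request. The expected weight of the output
matching is then at least
\[
F(H)=E[V(H,S)].
\]

\begin{lemma}\label{lem:main}
For every complete bipartite graph $H$ with non-negative weights,
(a) each basestation is idle with probability at least $1/2$, and
(b) $F(H)\ge\MWM(H)/6$.
\end{lemma}

\begin{proof}
We use induction on the number of users. Both claims are trivial if $H$ has
no edges. Otherwise, let $(i,j)$ be the heaviest edge, and let $w$ be its
weight. The set $S'=S\setminus\{i\}$ is a uniformly random subset of the
other users, independent of which of the following two equally likely cases
occurs.
\begin{itemize}
\item $i\in S$. The scan keeps $(i,j)$ and continues as it would in $H-i-j$.
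No edge is heavier than the price edge of $j$. So $j$ is idle, and
\emph{the requests are exactly those of $(H-i-j,S')$.}
\item $i\notin S$. User $i$ affects no price edge, and it requests $(i,j)$.
So \emph{the requests are exactly those of $(H-i,S')$, together with
$(i,j)$.}
\end{itemize}
Basestation $j$ is idle in the first case. By induction, any other
basestation is idle with conditional probability at least $1/2$ in each case.
This proves (a).

In the second case, the extra request $(i,j)$ is heavier than all others.
Hence it adds $w$ to $V$ if $j$ is idle in $(H-i,S')$, and leaves $V$
unchanged otherwise. By (a) for $H-i$, it adds at least $w/2$ in expectation.
Averaging the two cases,
\begin{equation}\label{eq:rec}
F(H)\ge\frac12F(H-i-j)+\frac12F(H-i)+\frac w4.
\end{equation}
Deleting a vertex removes at most one edge from a matching, so it lowers
$\MWM$ by at most $w$. By induction,
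\[
F(H)\ge\frac{\MWM(H)-2w}{12}+\frac{\MWM(H)-w}{12}+\frac w4
=\frac{\MWM(H)}{6}.\qedhere
\]
\end{proof}

\subsection{Arbitrary number of basestations}
We now state the allocation algorithm of \cite{TV} and deduce its guarantee
by the averaging idea used there.

\smallskip
\noindent{\bf HideAndSeek Algorithm}
\begin{enumerate}
\item Before any user arrives, pick a uniformly random basestation $j_0$.
\item Run SampleAndPrice on $G-j_0$.
\item If an arriving user is matched, allocate it to its matched basestation.
Otherwise, allocate it to $j_0$.
\end{enumerate}
Let $TS_\HS$ be the utility of the resulting allocation.

\begin{theorem}\label{thm:main}
For $m\ge2$, arbitrary non-negative weights and uniformly random arrival
order, HideAndSeek with consistent tie-breaking satisfies
\[
E[TS_\HS]\ge\frac{m-1}{6m}\MWM(G)\ge\frac{m-1}{6m}\,TS^*_\off .
\]
In particular, it achieves the fraction $\frac{m-1}{8m}$ stated in \cite{TV}.
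\end{theorem}

\begin{proof}
Every matched user is alone at its basestation, and the contribution of $j_0$
is non-negative. Also, each edge of a fixed maximum weight matching of $G$
survives the deletion of $j_0$ with probability $(m-1)/m$. Therefore,
\begin{equation}\label{eq:hide}
E[TS_\HS]\ge E[F(G-j_0)],\qquad
E[\MWM(G-j_0)]\ge\frac{m-1}{m}\MWM(G).
\end{equation}
Combining these with Lemma~\ref{lem:main}(b) and \eqref{eq:off} proves the
theorem.
\end{proof}

\subsection{Two or three basestations}
For small $m$, the recurrence \eqref{eq:rec} gives more than
Lemma~\ref{lem:main}(b), and the gain offsets the larger cost of hiding a
basestation.

\begin{prop}\label{prop:eight}
With uniformly random arrival order and consistent tie-breaking, HideAndSeek
has competitive ratio at most $8$ for every $m\ge1$.
\end{prop}

\begin{proof}
For $m=1$ there is only one allocation, and for $m\ge4$ we have
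$\frac{m-1}{6m}\ge\frac18$. Otherwise, let $H=G-j_0$ have heaviest edge
$(i,j)$, of weight $w$. Since $F\ge0$, \eqref{eq:rec} shows that $F$ of any
graph is at least a quarter of its largest weight.

If $m=2$, then $\MWM(H)=w$, so $F(H)\ge\frac14\MWM(H)$. If $m=3$, let
$w'\le w$ be the largest weight in $H-i$, or $0$ if $H-i$ has no edges. A
matching of $H$ has at most two edges, at most one of them at $i$, so
$\MWM(H)\le w+w'$. By \eqref{eq:rec},
\[
F(H)\ge\frac w4+\frac{w'}{8}\ge\frac3{16}(w+w')\ge\frac3{16}\MWM(H).
\]
As $\frac12\cdot\frac14=\frac23\cdot\frac3{16}=\frac18$, both cases follow
from \eqref{eq:hide} and \eqref{eq:off}.
\end{proof}

{\it Discussion:} Removing the heaviest edge and its endpoints is the
familiar way to show that the offline greedy matching has half the optimal
weight. Lemma~\ref{lem:main} applies this step to the online algorithm
itself. A step deletes one or two vertices with equal probability, so it
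costs the optimum at most $3w/2$ on average, while it earns at least $w/4$.
The quotient is $6$. Part (a) is the inductive form of an observation used in
\cite{KP} and \cite{KNR}, that the next edge considered at a basestation
becomes its price edge with probability $1/2$.

The argument is unchanged if users are sampled with any probability
$p\in(0,1)$. The two cases then have probabilities $p$ and $1-p$, part (a)
holds with $p$ in place of $1/2$, and \eqref{eq:rec} becomes
\[
F(H)\ge pF(H-i-j)+(1-p)F(H-i)+p(1-p)w.
\]
The induction gives $F(H)\ge\frac{p(1-p)}{1+p}\MWM(H)$. At $p=\sqrt2-1$ this
is the fraction $3-2\sqrt2$, which is shown in \cite{KNR} to be tight for
SampleAndPrice.

\section{Conclusions}
We derived the constant competitive ratio of HideAndSeek under random
arrivals from one recurrence, without relying on any earlier result on
matchings. The recurrence holds because the requests of SampleAndPrice reduce
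to those of a smaller instance, whether or not the user with the heaviest
edge is sampled. The random order enters only through the distribution of the
sample, so the bounds remain valid if the users outside the sample arrive in
an adversarial order.

\end{document}
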